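# On Nash-Stackelberg-Nash Games under Decision-Dependent Uncertainties: A Short Existence Proof for the Continuous Convex Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang et al. proved an existence theorem for Nash-Stackelberg-Nash (N-S-N) games under decision-dependent uncertainties (DDUs). It assumes compact convex strategy spaces, continuous data, convex constraint sets, a followers' reaction map with convex graph, and leader payoffs that are quasi-concave in the leader's own strategy and the reaction. A weak equilibrium then exists if some leader's payoff is convex in the reaction and the uncertainty, and a strong equilibrium exists if every leader's payoff is. In this paper, we derive the full theorem from Brouwer's fixed-point theorem in about a page. Two successive nearest-point projections turn any proposed deviation into a feasible one, after which Nash's averaging map for finite games applies. The proof uses no best-response correspondence, and it invokes neither Kakutani's theorem nor the maximum theorem.

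## 1. Introduction

### 1.1 Background

In an N-S-N game, several leaders compete while anticipating the equilibrium reaction of several followers. Zhang et al. [1] added an uncertain parameter whose range depends on the leaders' decisions. They treat it as a virtual player who tries to lower the leaders' payoffs. An equilibrium is called weak or strong according to whether this player's choice is weakly Pareto efficient or Pareto efficient.

The main theorem of [1] gives the existence of such equilibria under continuity, compactness and convexity assumptions. Much of its proof deals with nested constraints: a player's feasible strategies move with the rivals' decisions, and the possible reactions move with both. We show that the nesting can be handled by composing two continuous functions.

### 1.2 Literature Review

Two kinds of existence argument are relevant here.

· ***Best responses.*** The proof in [1] establishes the continuity of the nested constraint maps, applies the maximum theorem [2], and checks the hypotheses of Kakutani's theorem [3] for a product of best-response maps. This takes six auxiliary lemmas besides the two cited theorems. Wang et al. [4] use the same tools for a related model with chance constraints. After the continuity step, one could instead quote the social equilibrium theorem of Debreu [5] and Arrow and Debreu [6]. That moves the remaining work into the citation, whose usual proof again combines the maximum theorem with Kakutani's theorem. See [7] for equivalences among these existence results.

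· ***Better responses.*** Nash [8] applied Brouwer's theorem to finite games by averaging the current mixed strategy with the pure strategies, each weighted by its gain. Geanakoplos [9] obtained a continuous map for concave games by a quadratic perturbation. Becker and Chakrabarti [10] used continuous better-response maps for ordinary games with quasi-concave payoffs. In method, [8] and [10] are the closest predecessors of this paper.

We also borrow two standard devices. Projection onto a moving convex set is a usual tool for quasi-variational inequalities [11]. Selecting finitely many deviations by an open cover is familiar from the theory of discontinuous games [12].

### 1.3 Contribution and Organization

This paper gives a simpler proof of [1, Theorem 1], with the same hypotheses and conclusions.

(i) We replace the continuity analysis of the nested constraints by a *repair map*, which projects the strategy first and the anticipated reaction second. Semicontinuity is used only for the maps given in the model, and it never has to be proved for a constructed set-valued map.

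(ii) We insert the repaired deviations into Nash's formula. The result is an explicit continuous function that treats the leaders and the virtual player alike. Brouwer's theorem is the only non-elementary result cited.

From [1] we keep the model and the idea of letting the virtual player minimize a sum of payoffs. The contribution is the combination of (i) and (ii), which we have not seen in earlier work.

Section 2 collects the preliminaries, and Section 3 recalls the game. Section 4 states and proves the theorem. Section 5 shows by an example that the theorem implies Brouwer's theorem in turn. Section 6 concludes.

## 2. Notations and Preliminaries

### 2.1 Notations

All strategy and parameter sets lie in Euclidean spaces. For a tuple $z$, we write $z_{-i}$ for its components other than $z_i$, and $(a,z_{-i})$ for the tuple with $z_i$ replaced by $a$. If $C$ is non-empty, compact and convex, $P_C(e)$ denotes the unique point of $C$ nearest to $e$.

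A function is quasi-concave if its superlevel sets are convex. Its value at a convex combination of finitely many points is then at least the smallest of its values at those points.

A set-valued map $\mathcal F$ is continuous if it is upper and lower semicontinuous. For compact-valued $\mathcal F$, we use these properties in their usual sequential form. Whenever $p^k\to p$:

- **(U)** if $b^k\in\mathcal F(p^k)$ and $b^k\to b$, then $b\in\mathcal F(p)$;
- **(L)** every $c\in\mathcal F(p)$ is the limit of some sequence $c^k\in\mathcal F(p^k)$.

### 2.2 Key Lemmas

The first lemma is a well-known single-valued case of the maximum theorem. The Appendix proves it directly in a few lines.

**Lemma 1 (Continuity of projection).** Let $E$ be compact, and let $\mathcal F:D\rightrightarrows E$ be continuous with non-empty compact convex values. Then $(p,e)\mapsto P_{\mathcal F(p)}(e)$ is continuous on $D\times E$.

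**Lemma 2 (Brouwer's fixed-point theorem [13]).** Every continuous function from a non-empty compact convex subset of a Euclidean space into itself has a fixed point.

## 3. N-S-N Game under DDUs and Its Equilibrium

### 3.1 Game Model

**Definition 1 ([1]).** An N-S-N game under DDUs is a tuple
$$\Theta^{\rm DDU}=\{N,X_i,\mathcal X_i,Y,W,\mathcal W,f_i,\mathcal G\}$$
with the following components.

· **Leaders:** Each $i\in N=\{1,\dots,n\}$ chooses $x_i\in\mathcal X_i(x_{-i})\subseteq X_i$ and seeks to maximize $f_i:X\times Y\times W\to\mathbb R$. Here $X=\prod_{i\in N}X_i$, and we put $f=(f_1,\dots,f_n)^{\mathsf T}$.

· **Uncertainties:** After $x$ is chosen, a parameter $w\in\mathcal W(x)\subseteq W$ is revealed.

· **Followers:** Having observed $(x,w)$, the followers play a game whose set of equilibria is $\mathcal G(x,w)\subseteq Y$.

### 3.2 Equilibrium

As in [1, 14], different players may anticipate different reactions of the followers.

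**Condition 1.** Let $(x^*,w^*)\in X\times W$, and let $\mathbf y^*=(y^{[1]*},\dots,y^{[n]*},y^{[w]*})$ have all its entries in $\mathcal G(x^*,w^*)$.

(a) $x_i^*\in\mathcal X_i(x_{-i}^*)$ for all $i\in N$.

(b) $w^*\in\mathcal W(x^*)$.

(c) For all $i\in N$, $x_i\in\mathcal X_i(x^*_{-i})$ and $y\in\mathcal G((x_i,x^*_{-i}),w^*)$,
$$f_i(x^*,y^{[i]*},w^*)\ge f_i((x_i,x^*_{-i}),y,w^*).$$

(d1) For all $w\in\mathcal W(x^*)$ and $y\in\mathcal G(x^*,w)$,
$$f(x^*,y^{[w]*},w^*)-f(x^*,y,w)\notin\operatorname{int}\mathbb R^n_+.$$

(d2) For all $w\in\mathcal W(x^*)$ and $y\in\mathcal G(x^*,w)$,
$$f(x^*,y^{[w]*},w^*)-f(x^*,y,w)\notin\mathbb R^n_+\setminus\{0\}.$$

**Definition 2 ([1]).** Such a point $(x^*,w^*,\mathbf y^*)$ is a *weak equilibrium* if (a)–(c) and (d1) hold. It is a *strong equilibrium* if (a)–(c) and (d2) hold.

## 4. Existence of the Equilibrium

### 4.1 Main Result

The hypotheses are those of [1].

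**Assumption 1.** The maps $\mathcal X_i$ ($i\in N$), $\mathcal W$ and $\mathcal G$ are continuous and have non-empty compact values. The values of $\mathcal X_i$ and $\mathcal W$ are convex. The graph of $\mathcal G$ is convex, and hence so are its values.

**Assumption 2.** The payoffs have the following properties.

(a) Each $f_i$ is quasi-concave in $(x_i,y)$ for fixed $(x_{-i},w)$.

(b) For some non-empty $S\subseteq N$, each $f_j$ with $j\in S$ is convex in $(y,w)$ for fixed $x$.

(c) Each $f_i$ is continuous.

**Theorem 1 (Zhang et al. [1]).** Let $X_i$ ($i\in N$), $Y$ and $W$ be non-empty, compact and convex, and let Assumptions 1 and 2 hold.

(a) $\Theta^{\rm DDU}$ has a weak equilibrium.

(b) If $S=N$, then $\Theta^{\rm DDU}$ has a strong equilibrium.

### 4.2 Proof of Theorem 1

Nash's formula averages over a fixed finite list of deviations. In the present game, a fixed deviation may become infeasible when the rivals move, so we repair it before averaging. The hypotheses of Theorem 1 are in force throughout this subsection.

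Give the virtual player the index $0$. Put $I=\{0\}\cup N$, $X_0=W$ and $z=(z_0,\dots,z_n)=(w,x_1,\dots,x_n)$, and write $\mathcal G(z)$ for $\mathcal G(x,w)$. The constraints and payoffs of the $n+1$ players are
$$
\begin{aligned}
\mathcal C_0(z)&=\mathcal W(x), & u_0(z,y)&=-\sum\nolimits_{j\in S}f_j(x,y,w),\\
\mathcal C_i(z)&=\mathcal X_i(x_{-i}), & u_i(z,y)&=f_i(x,y,w)\qquad(i\in N).
\end{aligned}
$$

**Definition 3.** A *plan* of player $i\in I$ is a pair $(a,v)\in A_i\triangleq X_i\times Y$, consisting of a strategy and an anticipated reaction. Let $s\in A\triangleq\prod_{i\in I}A_i$ be a profile of plans $s_i=(z_i,y^{[i]})$.

(a) The feasible plans of player $i$ at $s$, and the payoff of a plan, are
$$
\begin{aligned}
\mathcal K_i(s)&\triangleq\{(a,v):a\in\mathcal C_i(z),\ v\in\mathcal G(a,z_{-i})\},\\
U_i(s,(a,v))&\triangleq u_i((a,z_{-i}),v).
\end{aligned}
$$

(b) The *repair map* $r_i:A\times A_i\to A_i$ is
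$$
r_i(s,(a,v))\triangleq(a',v'),\qquad a'=P_{\mathcal C_i(z)}(a),\qquad v'=P_{\mathcal G(a',z_{-i})}(v).
\tag{1}
$$

**Lemma 3.** For $i\in I$, $s\in A$ and $q\in A_i$:

(a) $\mathcal K_i(s)$ is convex, $U_i$ is continuous, and $U_i(s,\cdot)$ is quasi-concave.

(b) $r_i$ is continuous and $r_i(s,q)\in\mathcal K_i(s)$. Moreover, $r_i(s,q)=q$ if and only if $q\in\mathcal K_i(s)$.

*Proof.* (a) The set $\mathcal K_i(s)$ is the intersection of $\mathcal C_i(z)\times Y$ with the slice of the graph of $\mathcal G$ at $z_{-i}$, and both are convex. The claims on $U_i$ follow from Assumption 2, where $U_0(s,\cdot)$ is a sum of concave functions.

(b) Continuity follows by applying Lemma 1 twice. By (1), $(a',v')$ is feasible, and neither projection moves a feasible plan. ∎

***Proof of Theorem 1.*** We claim that some $s\in A$ satisfies
$$
s_i\in\mathcal K_i(s)\quad\text{and}\quad U_i(s,q)\le U_i(s,s_i)\qquad\text{for all } i\in I,\ q\in\mathcal K_i(s).
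\tag{2}
$$
Suppose that there is no such profile.

***Step 1: Finitely many deviations suffice.*** Define the continuous gain functions
$$
g_i(s,q)\triangleq\max\{0,\ U_i(s,r_i(s,q))-U_i(s,s_i)\}.
$$
By Lemma 3(b), the feasible profiles form the compact set
$$F\triangleq\{s\in A: r_i(s,s_i)=s_i\text{ for all }i\in I\}.$$
Since (2) fails, at each $s\in F$ some player $i$ has a strictly better plan $q\in\mathcal K_i(s)$. As $r_i(s,q)=q$, this gives $g_i(s,q)>0$. Thus the open subsets $\{s:g_i(s,q)>0\}$ of $A$, for $i\in I$ and $q\in A_i$, cover $F$. A finite subcover yields finite, possibly empty, sets $Q_i\subseteq A_i$ such that
$$
\text{for each } s\in F,\quad \sum_{q\in Q_i}g_i(s,q)>0\ \text{ for some } i\in I.
\tag{3}
$$

***Step 2: Nash's average.*** Define $T=(T_i)_{i\in I}$ on $A$ by
$$
T_i(s)\triangleq\frac{r_i(s,s_i)+\sum_{q\in Q_i}g_i(s,q)\,r_i(s,q)}{1+\sum_{q\in Q_i}g_i(s,q)}.
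\tag{4}
$$
This is a convex combination of points of $\mathcal K_i(s)$, so $T_i(s)\in\mathcal K_i(s)\subseteq A_i$. Since $T$ is continuous, Lemma 2 gives a fixed point $s$.

At this point $s_i=T_i(s)\in\mathcal K_i(s)$ for every $i$. Hence $r_i(s,s_i)=s_i$ and $s\in F$. For the player $i$ given by (3), equation (4) now rearranges to
$$
s_i=\frac{\sum_{q\in Q_i}g_i(s,q)\,r_i(s,q)}{\sum_{q\in Q_i}g_i(s,q)}.
$$
Every plan $r_i(s,q)$ with positive weight has payoff strictly above $U_i(s,s_i)$. So $s_i$ is a convex combination of finitely many plans, each strictly better than $s_i$. This contradicts the quasi-concavity of $U_i(s,\cdot)$ and proves the claim.

***Step 3: Reading off the equilibrium.*** Take $s$ satisfying (2), and write $s_0=(w^*,y^{[w]*})$ and $s_i=(x_i^*,y^{[i]*})$ for $i\in N$. The inclusions in (2) give Condition 1(a) and (b), and they place every anticipation in $\mathcal G(x^*,w^*)$. The inequalities for $i\in N$ are Condition 1(c). The inequality for $i=0$ says that
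$$
\sum_{j\in S}\big[f_j(x^*,y^{[w]*},w^*)-f_j(x^*,y,w)\big]\le0
$$
for all $w\in\mathcal W(x^*)$ and $y\in\mathcal G(x^*,w)$.

A vector in $\operatorname{int}\mathbb R^n_+$ has a positive coordinate sum over the non-empty set $S$, so (d1) holds. A vector in $\mathbb R^n_+\setminus\{0\}$ has a positive coordinate sum over $N$, so (d2) holds when $S=N$. ∎

The convexity in Assumption 2(b) served only to make $U_0(s,\cdot)$ quasi-concave. Running the same proof with $S=\{j\}$ therefore also gives [1, Corollary 1].

**Corollary 1.** Theorem 1(a) remains true if Assumption 2(b) is replaced by the requirement that, for some $j\in N$, the payoff $f_j$ is quasi-convex in $(y,w)$ for every fixed $x$.

## 5. An Illustrative Example

The following game shows that Theorem 1 contains Lemma 2, so the proof cites nothing stronger than what it establishes. It adapts the known device of realizing fixed points as equilibria [7, 15].

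Let $D$ be non-empty, compact and convex, and let $h:D\to D$ be continuous. Take a single leader and set
$$
X_1=W=D,\qquad \mathcal X_1\equiv D,\qquad Y=\{0\},\qquad\mathcal G\equiv\{0\},\qquad \mathcal W(x)=\{h(x)\},
$$
$$
f_1(x,y,w)=2x^{\mathsf T}w-\|x\|^2=\|w\|^2-\|x-w\|^2 .
$$
The payoff is concave in $(x,y)$ and affine in $(y,w)$, so Assumptions 1 and 2 hold with $S=N=\{1\}$. At an equilibrium, Condition 1(c) forces $x^*=w^*$, and Condition 1(b) gives $w^*=h(x^*)$. Thus $x^*$ is a fixed point of $h$.

## 6. Conclusion

This paper has reproved the existence theorem of [1] for N-S-N games under DDUs, with its original continuity, compactness and convexity assumptions. The repair map (1) handles the leaders' constraints, the decision-dependent uncertainty set and the followers' reaction at once. One finite subcover and one application of Brouwer's theorem to Nash's average (4) then give both parts of the theorem.

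## 7. Appendix: Proof of Lemma 1

Let $(p^k,e^k)\to(p,e)$ in $D\times E$, and put $b^k=P_{\mathcal F(p^k)}(e^k)$. Since $E$ is compact, it suffices to show that every convergent subsequence of $(b^k)$ has the limit $P_{\mathcal F(p)}(e)$. Pass to such a subsequence and call its limit $b$. By (U), $b\in\mathcal F(p)$.

Given $c\in\mathcal F(p)$, use (L) to choose $c^k\in\mathcal F(p^k)$ with $c^k\to c$. Then $\|e^k-b^k\|\le\|e^k-c^k\|$, and in the limit $\|e-b\|\le\|e-c\|$. Hence $b=P_{\mathcal F(p)}(e)$. ∎
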